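# Strong Convergence of the Regularized Proximal Point Algorithm with Sampled Resolvents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu's regularized proximal point algorithm, with suitable parameters $t_k$ and $c_k$, converges strongly to the projection of an anchor onto the zero set of a maximal monotone operator $T$ in a Hilbert space. We prove almost sure strong convergence when each step uses only the resolvent of one independently sampled maximal monotone operator whose mean is $T$. Apart from conditions on the parameters, we require only a moment of order $q>1$ at the limit point. When $t_k/c_k$ and $c_k^2/t_k$ are nonincreasing, our conditions are necessary and sufficient for convergence on all such problems. One of them guards against rare large rotations and is needed even if every sampled operator vanishes at the solution.

**Mathematics Subject Classification (2020).** 47H05, 47J25, 62L20, 65J15

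**Key words:** almost sure convergence, maximal monotone operator, proximal point algorithm, random resolvent, strong convergence, Tikhonov regularization

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $T$ is a maximal monotone operator on $H$ whose zero set $S=T^{-1}(0)$ is nonempty. We write $P_S$ for the metric projection onto $S$ and $J_c^T=(\mathrm{Id}+cT)^{-1}$ for the resolvent.

The proximal point algorithm finds a point of $S$ as a weak limit (Rockafellar [16]), but it need not converge strongly (Güler [8]). Building on the prox-Tikhonov method of Lehdili and Moudafi [13], Xu [20] fixed an anchor $u\in H$ and studied the iteration

$$x^{k+1}=J_{c_k}^T\big((1-t_k)x^k+t_ku+e^k\big),\qquad t_k\in(0,1),\quad c_k>0. \tag{1.1}$$

His main result [20, Theorem 3.3] gives $x^k\to P_Su$ if $t_k\to0$, $\sum t_k=\infty$, both parameter sequences have bounded variation, $\inf c_k>0$, and $\sum\|e^k\|<\infty$. Boikanyo and Moroşanu [3] admitted errors of size $o(t_k)$. Wang [18] and Wang and Cui [19] removed the variation conditions.

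These results need the resolvent of $T$ itself. Often $T$ is a sum or an integral of maximal monotone operators $T_s$, and only their resolvents are available. Passty [15] treated finite sums. Bianchi [2] treated integrals by sampling one operator at each step. He obtained almost sure *weak* convergence of *averages* of the iterates, assuming square-summable steps, second moments at the zeros, uniform integrability, and regularity of the domains. His strong convergence result assumes strong monotonicity.

Stochastic regularization is known to select a solution in other settings. These include explicit methods for finite-dimensional variational inequalities [10, 12, 21], with sampled constraints in [10], stochastic gradient methods [5, 11], and mini-batch iterations for nonexpansive maps [9]. We know of no such theorem for sampled resolvents of general maximal monotone operators.

In this paper we extend Xu's theorem to the algorithm

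$$x^{k+1}=J_{c_k}^{T_{\xi_k}}\big((1-t_k)x^k+t_ku+e^k\big), \tag{1.2}$$

where the $\xi_k$ are independent and identically distributed and $T$ is the mean of $T_{\xi_k}$. The sampled operators may be set-valued and unbounded, and their domains may differ. We assume a moment of order $q>1$ at the single point $P_Su$. Put

$$\mu_k=\frac{t_k}{c_k},\qquad \nu_k=\frac{c_k^2}{t_k},\qquad Q_j=\{k:2^{-j}\le\nu_k<2^{1-j}\}\quad(j\in\mathbb Z).$$

The effect of sampling is governed by three conditions:

$$c_k=O(k^{-1/q}); \tag{A}$$

$$\sum_k c_k^2\,e^{-\varepsilon/\nu_k}<\infty\quad\text{for every }\varepsilon>0; \tag{B}$$

$$\sup_{j\in\mathbb Z}\ \sum_{k\in Q_j}t_k\,e^{-K/\mu_k^2}<\infty\quad\text{for some }K>0. \tag{C}$$

Theorem 3.1 proves almost sure strong convergence under (A)–(C), provided that $t_k\to0$, $\sum t_k=\infty$, $\mu_k\to0$ with a mild variation condition, and the errors are small. Without sampling it does not need (A)–(C), and it then contains Xu's theorem.

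Theorem 3.2 gives the converse when $\{\mu_k\}$ and $\{\nu_k\}$ are nonincreasing. In that case the error-free algorithm converges on every problem of our class if and only if $\sum t_k=\infty$, $\mu_k\to0$, and (A)–(C) hold.

Conditions (A) and (B) are of the types found in the strong laws of Marcinkiewicz–Zygmund and Prokhorov (see [17], and [14] for $q$th moments in stochastic approximation). Condition (C) comes from heavy tails away from the solution and appears to be new.

## 2. Preliminaries

Let $(\Xi,\rho)$ be a probability space. Let $\{T_s\}_{s\in\Xi}$ be maximal monotone operators on $H$ such that $s\mapsto J_c^{T_s}x$ is strongly measurable for all $c>0$ and $x\in H$. For $r\ge1$ define the monotone operator

$$T^{(r)}x=\Big\{\int\beta\,d\rho:\ \beta\in L^r(\rho;H),\ \beta(s)\in T_sx\ \text{ for almost every }s\Big\}.$$

As in [2], we assume that the mean $T:=T^{(1)}$ is maximal monotone and that $S\neq\emptyset$. For $1<q<\infty$, we call these data, together with $u,x^0\in H$, a **$q$-problem** if

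$$0\in T^{(q)}(P_Su).$$

If $\Xi$ is finite, then $T^{(r)}=T$ for all $r$, so the last requirement is automatic.

The samples $\xi_0,\xi_1,\dots$ are independent with law $\rho$. A sequence $\{h_k\}$ is *predictable* if $h_k$ is a strongly measurable function of $\xi_0,\dots,\xi_{k-1}$. The parameters are deterministic, and they satisfy

$$c_k=\mu_k\nu_k,\qquad t_k=\mu_k^2\nu_k .$$

In the rest of this section we assume $t_k\to0$ and $\sum t_k=\infty$. Divide the indices into the nonempty finite blocks

$$I_n=\Big\{k:\ n\le\sum_{j<k}t_j<n+1\Big\}=\{k_n,\dots,k_{n+1}-1\},$$

and put

$$\sigma_n=\sum_{k\in I_n}t_k,\qquad V_n=\sum_{k\in I_n}c_k^2,\qquad \pi_{l,m}=\prod_{j=l}^{m-1}(1-t_j).$$

Then $k_n\ge n$, $\sigma_n\le2$, $\sigma_n\to1$, and $\pi_{k_n,k_{n+1}}\to1/e$. For a real sequence $\{g_k\}$ write

$$[g_k]=\limsup_{n\to\infty}\ \max_{k_n\le l\le m\le k_{n+1}}\ \sum_{k=l}^{m-1}g_k\ \in[0,\infty].$$

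This quantity is monotone, subadditive and positively homogeneous. We have $[t_k]=1$, and $[g_k]=0$ if $\sum|g_k|<\infty$ or $g_k=o(t_k)$. By the Cauchy–Schwarz inequality,

$$[f_k^2]=0\ \text{ and }\ [g_k^2]<\infty\quad\Longrightarrow\quad[\,|f_kg_k|\,]=0. \tag{2.1}$$

The first lemma is a block form of [20, Lemma 2.1].

**LEMMA 2.1.** *If $a_k\ge0$ and $a_{k+1}\le(1-t_k)a_k+g_k$, then $\limsup a_k\le3[g_k]$.*

*Proof.* Let $\gamma_n$ be the maximum in the definition of $[g_k]$. For $k_n\le m\le k_{n+1}$,

$$a_m\le\pi_{k_n,m}a_{k_n}+\sum_{k=k_n}^{m-1}\pi_{k+1,m}\,g_k\le\pi_{k_n,m}a_{k_n}+\gamma_n .$$

The second inequality follows by summation by parts, since $\pi_{k+1,m}\in[0,1]$ increases with $k$. Thus $a_{k_{n+1}}\le a_{k_n}/2+\gamma_n$ for large $n$, and $\limsup a_{k_n}\le2[g_k]$. The displayed bound now gives the claim. □

**LEMMA 2.2** (Bruck [4]; see also [20, Theorem 3.1]). *$J_\lambda^Tu\to P_Su$ strongly as $\lambda\to\infty$.*

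**LEMMA 2.3.** *Let $\delta,v,\eta>0$.*

(i) (Freedman [7]) *If $X_1,\dots,X_N$ are martingale differences with $|X_k|\le\delta$ whose conditional variances sum to at most $v$, then*

$$\mathbb P\Big(\max_m\Big|\sum_{k\le m}X_k\Big|>\eta\Big)\le2\exp\Big(-\frac{\eta^2}{2v+2\delta\eta}\Big).$$

(ii) (Bennett [1]) *If $X_1,\dots,X_N$ are independent, $0\le X_k\le\delta$, and $\sum\mathbb EX_k^2\le v$, then*

$$\mathbb P\Big(\sum_k(X_k-\mathbb EX_k)>\eta\Big)\le\Big(\frac{ev}{\delta\eta}\Big)^{\eta/\delta}.$$

**LEMMA 2.4.** *Condition* (B) *implies*

$$\sum_ne^{-\varepsilon/V_n}<\infty\quad\text{for every }\varepsilon>0, \tag{2.2}$$

*and hence $V_n\to0$. If $\{\nu_k\}$ is nonincreasing, then* (2.2) *implies* (B).

*Proof.* The function $x\mapsto xe^{-\varepsilon/x}$ is convex on $(0,\infty)$. Jensen's inequality with weights $t_k/\sigma_n$ gives

$$\sum_{k\in I_n}c_k^2e^{-\varepsilon/\nu_k}\ge V_ne^{-\varepsilon\sigma_n/V_n}\ge\varepsilon e^{-3\varepsilon/V_n}.$$

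Conversely, if $\{\nu_k\}$ is nonincreasing, then $\nu_k\le V_n/\sigma_n\le2V_n$ for $k\in I_{n+1}$ and large $n$. So $I_{n+1}$ contributes at most $V_{n+1}e^{-\varepsilon/(2V_n)}$ to the series in (B). □

The next lemma adapts the classical truncation proofs of the strong law [17].

**LEMMA 2.5.** *Assume* (A) *and* (B). *Let $\zeta\in L^q(\rho;H)$ have mean zero, put $\zeta_k=\zeta(\xi_k)$, and let $\{h_k\}$ be a predictable, almost surely bounded sequence in $H$. Then, almost surely,*

$$[c_k\langle h_k,\zeta_k\rangle]=0,\qquad[c_k^2\|\zeta_k\|^2]=0 .$$

*Proof.* By considering $j^{-1}h_k\mathbf 1_{\{\|h_k\|\le j\}}$ for $j=1,2,\dots$, we may assume $\|h_k\|\le1$. Let $a=2$ if $q<2$, and $a=q+1$ otherwise. By (A), $N(y):=\#\{k:c_k>y\}\le Cy^{-q}$ for all $y>0$. Since $1<q<a$, for every $x>0$ we have

$$\sum_k\min\{c_kx,1\}^a=\int_0^1ay^{a-1}N(y/x)\,dy\le C'x^q,$$

$$\sum_kc_kx\,\mathbf 1_{\{c_kx>1\}}=N(1/x)+\int_1^\infty N(y/x)\,dy\le C'x^q .$$

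Put $W_k=c_k\|\zeta_k\|$ and $M_n=\sum_{k\in I_n}\mathbb E\min\{W_k,1\}^a$. Integrating the two bounds gives

$$\sum_nM_n<\infty,\qquad\sum_k\mathbb E\,W_k\mathbf 1_{\{W_k>1\}}<\infty. \tag{2.3}$$

In particular, $W_k\to0$ almost surely.

Let $\delta_n=V_n+M_n^{1/(2a)}$. By (2.2) and (2.3), $\sum_ne^{-\varepsilon/\delta_n}<\infty$ for every $\varepsilon>0$. For large $n$ we have $\delta_n<1$ and

$$\sum_{k\in I_n}\mathbb E\min\{W_k,1\}^2\le C''\delta_n, \tag{2.4}$$

because the left side equals $M_n$ if $q<2$, and is at most $V_n\mathbb E\|\zeta_0\|^2$ if $q\ge2$.

We first discard the large terms. Markov's inequality gives $\sum_{k\in I_n}\mathbb P(W_k>\delta_n)\le M_n^{1/2}$. By independence, the probability that $W_k>\delta_n$ for two or more $k\in I_n$ is at most $M_n$. Almost surely, therefore, every late block has at most one such index. Together with $W_k\to0$ and (2.3), this yields

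$$\sum_{k\in I_n}W_k\mathbf 1_{\{W_k>\delta_n\}}\to0\quad\text{almost surely and in mean.} \tag{2.5}$$

For $k\in I_n$, now let $X_k$ denote either $c_k\langle h_k,\zeta_k\rangle\mathbf 1_{\{W_k\le\delta_n\}}$ or $W_k^2\mathbf 1_{\{W_k\le\delta_n\}}$. Let $\bar X_k$ be its conditional mean given $\xi_0,\dots,\xi_{k-1}$. Then $\sum_{k\in I_n}|\bar X_k|\to0$. In the first case this follows from $\mathbb E\zeta_k=0$ and (2.5), and in the second from (2.4).

The martingale differences $X_k-\bar X_k$, $k\in I_n$, are bounded by $2\delta_n$. By (2.4), their conditional variances sum to at most $C''\delta_n$. Lemma 2.3(i) and the Borel–Cantelli lemma give $[X_k-\bar X_k]=0$ almost surely. Adding back the conditional means and the large terms completes the proof. □

Away from the solution we have only a first moment, and the block sums of $t_kZ_k$ for an integrable variable $Z$ need not obey a strong law. Condition (C) restores the upper bound after truncation at the level $\mu_k^2$.

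**LEMMA 2.6.** *Assume* (A), (B) *and $\mu_k\to0$. Let $Z_k$ be independent copies of an integrable random variable $Z\ge0$. Suppose that* (C) *holds, or that $\mathbb EZ^r<\infty$ for some $r>1$. Then for every $L\ge1$,*

$$\big[\min\{t_kZ_k,L\mu_k^2\}\big]\le\mathbb EZ\quad\text{almost surely.}$$

*Proof.* We may assume $\mathbb EZ>0$. Put $\psi(y)=\mathbb E\min\{yZ^2,1/y\}$ for $y>0$. Then $\psi\le\mathbb EZ$, and $\psi(y)\to0$ as $y\to0$ by dominated convergence. Since $\sum_{k\in I_n}t_k\nu_k=V_n\to0$, it follows that

$$\Psi_n:=\sum_{k\in I_n}t_k\psi(\nu_k)\to0 .$$

Separating the terms with $2^j\le Z$ from those with $2^j>Z$, we also get

$$\sum_{j\in\mathbb Z}\ \sup_{2^{-j}\le y<2^{1-j}}\psi(y)\le\mathbb E\sum_{j\in\mathbb Z}\min\{2^{1-j}Z^2,2^j\}\le6\,\mathbb EZ. \tag{2.6}$$

Let $X_k=\min\{t_kZ_k,L\mu_k^2\}=\mu_k^2\min\{\nu_kZ_k,L\}$, so that $\mathbb EX_k^2\le L^2\mu_k^2t_k\psi(\nu_k)$. Fix $\eta>0$. Suppose that $F\subset I_n$, that $\mu_k^2\le m$ on $F$, and that $\sum_{k\in F}t_k\psi(\nu_k)\le\Psi$. Lemma 2.3(ii) gives

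$$\mathbb P\Big(\sum_{k\in F}(X_k-\mathbb EX_k)>\eta\Big)\le\Big(\frac{eL\Psi}{\eta}\Big)^{\eta/(Lm)}. \tag{2.7}$$

We claim that there are a positive summable sequence $\{\alpha_n\}$ and constants $K',\gamma>0$ such that

$$\sum_{k\in F_n}t_k\psi(\nu_k)=O(\alpha_n^\gamma),\qquad\text{where }F_n=\{k\in I_n:\ \mu_k^2\log(1/\alpha_n)>K'\}. \tag{2.8}$$

If (C) holds, take $K'=2K$ and

$$\alpha_n=(n+1)^{-2}+\sum_{k\in I_n}t_k\psi(\nu_k)e^{-K/\mu_k^2}.$$

Grouping the indices by the sets $Q_j$ and using (2.6) and (C), we see that $\sum\alpha_n<\infty$. On $F_n$ we have $e^{-K/\mu_k^2}>\alpha_n^{1/2}$, so (2.8) holds with $\gamma=1/2$.

If instead $\mathbb EZ^r<\infty$, we may assume $r\le2$, and then $\psi(y)\le y^{r-1}\mathbb EZ^r$. Take $K'=1$ and $\alpha_n=(n+1)^{-2}$. By (A), $\nu_k=c_k/\mu_k=O(n^{-1/q}\sqrt{\log n})$ uniformly on $F_n$, and (2.8) follows again.

Apply (2.7) to $F_n$, with $m=\max_{k\in I_n}\mu_k^2$. The base is $O(\alpha_n^\gamma)$ and the exponent tends to infinity, so the bound is at most $\alpha_n$ for large $n$. Next apply (2.7) to $I_n\setminus F_n$, with $m=K'/\log(1/\alpha_n)$ and $\Psi=\Psi_n$. The base tends to zero and the exponent is a fixed positive multiple of $\log(1/\alpha_n)$, so this bound is also at most $\alpha_n$ for large $n$.

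By the Borel–Cantelli lemma, almost surely $\sum_{k\in I_n}X_k\le\sigma_n\mathbb EZ+2\eta$ for all large $n$. Let $\eta\to0$ along a sequence. □

## 3. The Regularization Method with Sampled Resolvents

We begin with the convergence theorem, which requires no monotonicity of the parameters.

**THEOREM 3.1.** *Let the mean operator $T$ be maximal monotone with $S\ne\emptyset$. Assume*

(i) *$t_k\to0$ and $\sum t_k=\infty$;*

(ii) *$\mu_k=\mu_k'+\mu_k''$, where $\mu_k'\to0$ and $[\,|\mu'_{k+1}-\mu'_k|\,]=[(\mu_k'')^2]=0$;*

(iii) *$[\,\|e^k\|\,]=0$ almost surely.*

*Assume also one of the following:*

(a) *$T_s=T$ for every $s$;*

(b) *the data form a $q$-problem,* (A) *and* (B) *hold, and either* (C) *holds or $T^{(r)}=T$ for some $r>1$.*

*Then the sequence generated by* (1.2) *converges strongly to $P_Su$ almost surely.*

As in the ergodic arguments of [2, 15], we test the iterates against fixed points of the graph of $T$. The additional step is to control the samples that are large at such a point by the quadratic variation of the iterates.

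*Proof.* The distance $a_k$ between the runs with and without errors, driven by the same samples, satisfies $a_{k+1}\le(1-t_k)a_k+\|e^k\|$. By Lemma 2.1 we may therefore take $e^k=0$. After a translation we may also take $P_Su=0$. Note that (ii) implies $\mu_k\to0$. Put

$$y^k=(1-t_k)x^k+t_ku,\qquad D_k=x^{k+1}-x^k,\qquad\Delta_k=\|y^k-x^{k+1}\|.$$

The sequences $\{x^k\}$ and $\{y^k\}$ are predictable. All statements below hold almost surely, and only countably many null sets are discarded.

*Step 1: boundedness.* In case (b), choose $\phi\in L^q(\rho;H)$ of mean zero with $\phi(s)\in T_s0$ almost everywhere. In case (a), take $\phi=0$, so that Lemma 2.5 is not needed. Put $\phi_k=\phi(\xi_k)$. The resolvent in (1.2) is firmly nonexpansive and maps $c_k\phi_k$ to $0$. Hence

$$\|x^{k+1}\|^2+\|y^k-c_k\phi_k-x^{k+1}\|^2\le\|y^k-c_k\phi_k\|^2. \tag{3.1}$$

The convex function $\Phi(x)=(1+\|x\|^2)^{1/2}$ satisfies $\Phi(x+h)\le\Phi(x)+\langle x/\Phi(x),h\rangle+\|h\|^2/2$. Therefore

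$$\Phi(x^{k+1})\le(1-t_k)\Phi(x^k)+t_k\Phi(u)-c_k\Big\langle\frac{y^k}{\Phi(y^k)},\phi_k\Big\rangle+\frac12c_k^2\|\phi_k\|^2 .$$

Lemmas 2.5 and 2.1 show that $\{x^k\}$ is bounded.

*Step 2: quadratic variation.* Since $\|y^k\|^2\le(1-t_k)\|x^k\|^2+2t_k\langle u,y^k\rangle$, inequality (3.1) gives

$$\|x^{k+1}\|^2+\|y^k-c_k\phi_k-x^{k+1}\|^2\le(1-t_k)\|x^k\|^2+2t_k\langle u,x^k\rangle+g_k, \tag{3.2}$$

where

$$g_k=2t_k^2\langle u,u-x^k\rangle-2c_k\langle y^k,\phi_k\rangle+c_k^2\|\phi_k\|^2 .$$

By Step 1 and Lemma 2.5, $[g_k]=0$. Summing (3.2) over $I_n$ shows that $[\,\|y^k-c_k\phi_k-x^{k+1}\|^2\,]<\infty$. As $[c_k^2\|\phi_k\|^2]=[t_k^2]=0$, we obtain

$$[\Delta_k^2]<\infty,\qquad[\,\|D_k\|^2\,]<\infty. \tag{3.3}$$

*Step 3: an averaged inequality.* Fix $v\in H$ and $b\in Tv$, and put $w^k=x^k-v$ and $\Gamma=\sup_k\|w^k\|$. We shall prove that

$$[t_k\langle b,w^k\rangle]=0. \tag{3.4}$$

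Let

$$G_k=\langle y^k-x^{k+1},w^{k+1}\rangle=t_k\langle u-x^k,w^{k+1}\rangle-\langle D_k,w^{k+1}\rangle .$$

Then

$$\mu_kG_k=\mu_kt_k\langle u-x^k,w^{k+1}\rangle-\mu_k''\langle D_k,w^{k+1}\rangle-\frac{\mu_k'}2\|D_k\|^2+\frac{\mu_k'}2\big(\|w^k\|^2-\|w^{k+1}\|^2\big).$$

Each of the four terms has $[\,\cdot\,]=0$. The first is $o(t_k)$. For the second use (2.1) and (3.3). For the third use (3.3) and $\mu_k'\to0$. For the fourth use summation by parts and (ii). Thus

$$[\mu_kG_k]=0. \tag{3.5}$$

By (2.1), we also have $[t_k\|D_k\|]=0$.

In case (a), monotonicity gives $t_k\langle b,w^{k+1}\rangle\le\mu_kG_k$, and (3.4) follows.

In case (b), choose an integrable $\beta$ with mean $b$ and $\beta(s)\in T_sv$ almost everywhere. If $T^{(r)}=T$, choose it in $L^r$. Put $\beta_k=\beta(\xi_k)$. Monotonicity of $T_{\xi_k}$ and the Cauchy–Schwarz inequality give two lower bounds:

$$G_k\ge c_k\langle\beta_k,w^{k+1}\rangle,\qquad G_k\ge-\Gamma\Delta_k .$$

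For a positive integer $M$, set

$$\beta_k^M=\beta_k\mathbf 1_{\{\|\beta_k\|\le M\}},\qquad b^M=\mathbb E\beta_k^M,\qquad Z_k=\|\beta_k\|\mathbf 1_{\{\|\beta_k\|>M\}},\qquad\varepsilon_M=\mathbb EZ_k .$$

Use the first lower bound when $\|\beta_k\|\le M$, and both bounds otherwise. This gives

$$t_k\langle\beta_k^M,w^{k+1}\rangle\le\mu_kG_k+\Gamma\min\{t_kZ_k,\mu_k\Delta_k\}.$$

Since $\|b-b^M\|\le\varepsilon_M$, it follows that

$$t_k\langle b,w^k\rangle\le\Gamma\varepsilon_Mt_k+c_k\langle\mu_kw^k,b^M-\beta_k^M\rangle+Mt_k\|D_k\|+\mu_kG_k+\Gamma\min\{t_kZ_k,\mu_k\Delta_k\}. \tag{3.6}$$

The second term on the right has $[\,\cdot\,]=0$ by Lemma 2.5, and the third and fourth were treated above. For the last term, every positive integer $L$ satisfies

$$\min\{t_kZ_k,\mu_k\Delta_k\}\le\min\{t_kZ_k,L\mu_k^2\}+\Delta_k^2/L .$$

Apply Lemma 2.6 and (3.3), and let $L\to\infty$. This gives $[\min\{t_kZ_k,\mu_k\Delta_k\}]\le\varepsilon_M$. Hence (3.6) yields $[t_k\langle b,w^k\rangle]\le2\Gamma\varepsilon_M$. Letting $M\to\infty$ proves (3.4).

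*Step 4: the limit.* For a positive integer $\lambda$, apply (3.4) to $v_\lambda=J_\lambda^Tu$ and $b=(u-v_\lambda)/\lambda\in Tv_\lambda$. We get $[t_k\langle u-v_\lambda,x^k-v_\lambda\rangle]=0$. Moreover,

$$\langle u,x^k\rangle\le\langle u-v_\lambda,x^k-v_\lambda\rangle+\|v_\lambda\|\,(\|u\|+\|x^k\|).$$

By Lemma 2.2, $v_\lambda\to0$. Hence $[t_k\langle u,x^k\rangle]=0$. Lemma 2.1, applied to (3.2), now gives $x^k\to0$. □

The next theorem shows that, for monotone ratios, none of the parameter conditions can be weakened.

**THEOREM 3.2.** *Let $1<q<\infty$, $t_k\in(0,1)$, $c_k>0$ and $e^k=0$. Suppose that $\{\mu_k\}$ and $\{\nu_k\}$ are nonincreasing.*

(i) *Algorithm* (1.2) *converges strongly to $P_Su$ almost surely on every $q$-problem if and only if $\sum t_k=\infty$, $\mu_k\to0$, and* (A), (B), (C) *hold.*

(ii) *It does so on every $q$-problem satisfying $T^{(r)}=T$ for some $r>1$ if and only if $\sum t_k=\infty$, $\mu_k\to0$, and* (A), (B) *hold.*

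*If* (C) *is the only condition that fails, there is a $q$-problem in $\mathbb R^2$, with every $T_s$ linear and skew and with $S=\{0\}$, on which convergence to $P_Su$ has probability zero.*

Planar rotations were used by Cominetti, Peypouquet and Sorin [6] to show that a regularization parameter of unbounded variation can destroy convergence of the continuous flow. Here the parameters are monotone and the failure is caused by the samples. We bound its probability from below by the usual change of measure of large deviation theory.

*Proof.* If $\mu_k\to0$, then $c_k=\mu_k\nu_k$ and $t_k=\mu_k^2\nu_k$ decrease to zero. Sufficiency in both parts therefore follows from Theorem 3.1 with $\mu_k'=\mu_k$.

We prove the necessity of the conditions in turn, each time assuming the earlier ones. The examples in Steps 1–3 have $H=\mathbb R$ and $T^{(q)}=T$, so they serve for both parts.

*Step 1: $\sum t_k=\infty$ and $\mu_k\to0$.* For $T_s=0$ we have $x^k-u=\pi_{0,k}(x^0-u)$, which forces $\sum t_k=\infty$. If $\mu:=\inf\mu_k>0$, take $T_s=\mu\,\mathrm{Id}$ and $u=x^0=1$. Then

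$$x^{k+1}\ge\frac{(1-t_k)x^k+t_k}{1+t_k},$$

so $x^k\ge1/2$ for all $k$, whereas $S=\{0\}$.

*Step 2: condition* (A). Let $\rho$ be a symmetric law on $\mathbb R$ with a finite $q$th moment. Let $T_sx=-s$ and $u=x^0=0$. Then $T=0$, $P_Su=0$, and

$$x^{k+1}=(1-t_k)x^k+c_k\xi_k. \tag{3.7}$$

If (A) fails, choose indices $m_1<m_2<\cdots$ with $1\ge c_{m_1}>c_{m_2}>\cdots$ and $m_\ell c_{m_\ell}^q\ge4^\ell$. Let $|\xi_0|=1/c_{m_\ell}$ with probability $2^{-\ell}c_{m_\ell}^q$ for each $\ell\ge1$, and let $\xi_0=0$ otherwise. Then $\mathbb E|\xi_0|^q=1$. Since $\{c_k\}$ is nonincreasing, $\sum_k\mathbb P(c_k|\xi_k|\ge1)\ge2^\ell$ for every $\ell$. Thus almost surely $c_k|\xi_k|\ge1$ infinitely often, and (3.7) excludes $x^k\to0$.

*Step 3: condition* (B). Take $\xi_k$ standard normal in (3.7). The variables

$$Y_n=x^{k_{n+1}}-\pi_{k_n,k_{n+1}}x^{k_n}=\sum_{k\in I_n}\pi_{k+1,k_{n+1}}c_k\xi_k$$

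are independent centered Gaussians, with variance at least $V_n/9$ for large $n$. If $x^k\to0$ almost surely, then $\sum_n\mathbb P(|Y_n|>\varepsilon)<\infty$ for every $\varepsilon>0$. Since $\mathbb P(|\xi_0|>y)\ge c\,e^{-y^2}$ for some $c>0$ and all $y\ge0$, this gives (2.2). Lemma 2.4 gives (B).

*Step 4: condition* (C). Suppose that (C) fails. Since $V_n\to0$, the sequence $\{\nu_k\}$ decreases to zero. So each $Q_j$ is a finite interval of integers, and $Q_j$ is empty for all sufficiently negative $j$. For $\ell\ge1$ put $K_\ell=400(1+4\log2^{\ell+1})$. We can choose $8\le j_1<j_2<\cdots$ such that

$$\sum_{k\in Q_{j_\ell}}t_ke^{-K_\ell/\mu_k^2}\ge8. \tag{3.8}$$

Let $d_\ell=2^{j_\ell}/200>1$. Let $\rho$ give mass $2^{-\ell-1}/d_\ell$ to each $d_\ell$ and the remaining mass to $0$. Its mean is $1/2$. Identify $\mathbb R^2$ with $\mathbb C$, and take

$$T_sx=\mathrm i(1-s)x,\qquad u=1,$$

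with any $x^0$. Then $Tx=\mathrm ix/2$ and $S=\{0\}$. Every $T_s$ vanishes at $0$, so this is a $q$-problem. With $R_k=1-\xi_k$, the algorithm reads

$$x^{k+1}=\frac{(1-t_k)x^k+t_k}{1+\mathrm ic_kR_k}.$$

Consider the independent events

$$\Omega_n=\Big\{\max_{m\in I_n}\Big|\sum_{k=k_n}^mc_kR_k\Big|\le\frac14,\quad\sum_{k\in I_n}c_k^2R_k^2\le\frac18\Big\},$$

on which the sampled rotations nearly cancel throughout the block. Write $l=k_n$, $m=k_{n+1}$ and $\omega_k=\prod_{j=k}^{m-1}(1+\mathrm ic_jR_j)^{-1}$. Then $|\omega_k|\le1$ and

$$x^m=\pi_{l,m}\omega_lx^l+\sum_{k\in I_n}t_k\pi_{k+1,m}\,\omega_k .$$

Recall that $|\log(1+z)-z|\le|z|^2$ for $|z|\le1/2$. On $\Omega_n$, each $\omega_k$ with $k\in I_n$ is therefore the exponential of a number of modulus at most $5/8$. Hence $\operatorname{Re}\omega_k\ge e^{-5/8}\cos(5/8)>2/5$. The weights $t_k\pi_{k+1,m}$ sum to $1-\pi_{l,m}$, which exceeds $1/2$ for large $n$. Consequently

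$$|x^{k_n}|+|x^{k_{n+1}}|\ge\frac15\quad\text{on }\Omega_n,\text{ for large }n. \tag{3.9}$$

By the second Borel–Cantelli lemma, it remains to show that $\sum\mathbb P(\Omega_n)=\infty$.

Fix a block $I_n\subset Q_{j_\ell}$. Put $d=d_\ell$, $\Lambda=\#I_n/d$ and $\underline\mu_n=\min_{k\in I_n}\mu_k$. The definition of $Q_{j_\ell}$ gives

$$dV_n=d\sum_{k\in I_n}t_k\nu_k\le\frac1{50},\qquad\Lambda\le200\sum_{k\in I_n}\nu_k=200\sum_{k\in I_n}\frac{t_k}{\mu_k^2}\le\frac{400}{\underline\mu_n^2}. \tag{3.10}$$

Let $\rho_<$ be $\rho$ conditioned on $[0,d)$; its mean is at most $1/2$. Choose $\theta\in(0,1/d]$ so that the mixture $\rho'$ of $\rho_<$, with weight $1-\theta$, and the point mass at $d$, with weight $\theta$, has mean $1$. Since $\rho([d,\infty))\le1/(2d)$, the density of $\rho'$ with respect to $\rho$ is at most $e^{1/d}$ on $[0,d)$. It is at most $2^{\ell+1}$ at $d$, and it vanishes beyond $d$.

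Let $\mathbb P'$ be the law under which the $\xi_k$, $k\in I_n$, are independent with distribution $\rho'$. Let $N$ be the number of them that equal $d$. Under $\mathbb P'$, each $R_k$ has mean zero and variance at most $d$, and $N$ has mean at most $\Lambda$. The inequalities of Kolmogorov and Markov, together with (3.10), give

$$\mathbb P'\big(\Omega_n\cap\{N\le4\Lambda\}\big)\ge1-\frac{16}{50}-\frac8{50}-\frac14>\frac14 .$$

On this event the density of $\mathbb P'$ with respect to the original law of the block is at most $e^\Lambda(2^{\ell+1})^{4\Lambda}$. By (3.10) and the monotonicity of $\{\mu_k\}$,

$$\mathbb P(\Omega_n)\ge\frac14e^{-K_\ell/\underline\mu_n^2}\ge\frac18\sum_{k\in I_{n+1}}t_ke^{-K_\ell/\mu_k^2}.$$

Every block that meets $Q_{j_\ell}$, except possibly the first two, has the form $I_{n+1}$ with $I_n\subset Q_{j_\ell}$. Those two blocks contribute at most $4$ to (3.8). Therefore

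$$\sum_{n:\ I_n\subset Q_{j_\ell}}\mathbb P(\Omega_n)\ge\frac12\quad\text{for every }\ell .$$

The sets $Q_{j_\ell}$ are disjoint, so $\sum\mathbb P(\Omega_n)=\infty$. By (3.9), $\mathbb P(x^k\to0)=0$. □

*Remark 3.3.* Suppose $\mu_k\to0$. Condition (C) clearly holds if $\mu_k=O((\log k)^{-1/2})$. It also holds whenever $t_k=O(1/k)$, however slowly $\mu_k$ decays. Indeed, $t_k=O(2^{-j})$ on $Q_j$, so the indices $k\le2^j$ contribute a bounded amount. For the other indices in $Q_j$ we have $t_ke^{-1/\mu_k^2}\le t_k\mu_k^2\le2^jt_k^2$, and these terms also have a sum bounded independently of $j$.

The exponent $1/2$ cannot be lowered. Let $1/q<a<1$ and $\gamma>0$, and take

$$t_k=(k+\kappa)^{-a},\qquad c_k=t_k\,(\log(k+\kappa))^\gamma,$$

with $\kappa\ge2$ so large that $\{\nu_k\}$ decreases. All conditions of Theorem 3.2 other than (C) hold. If $Q_j$ starts at the index $N$, its sum in (C) is of order $N^{1-a}\exp(-(K+o(1))(\log N)^{2\gamma})$. Thus the algorithm converges on every $q$-problem exactly when $\gamma\ge1/2$.

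*Remark 3.4.* Let $t_k=(k+2)^{-a}$ and $c_k=(k+2)^{-b}$, where $0<a\le1$. The error-free algorithm converges on every $q$-problem if and only if

$$\frac a2<b<a\qquad\text{and}\qquad b\ge\frac1q .$$

For $a/2\le b\le a$ this is Theorem 3.2. The examples in Steps 1 and 3 of its proof exclude $b>a$ and $b<a/2$, respectively. In particular, with a second moment at the solution one may take $t_k=1/(k+2)$ and $c_k=1/\sqrt{k+2}$, although these steps are not square-summable.

*Remark 3.5.* Case (a) of Theorem 3.1 records how the deterministic results fit into the argument. Condition (ii) holds with $\mu_k'=0$ whenever $t_k/c_k^2\to0$, and hence, given (i), whenever $\inf c_k>0$. Condition (iii) covers summable errors and errors of size $o(t_k)$. So the theorem contains [20, Theorem 3.3] and its improvement in [18].

Condition (ii) also holds, with $\mu_k''=0$, if $\mu_k\to0$ and $|\mu_{k+1}-\mu_k|$ is summable or $o(t_k)$. The summable case is the discrete counterpart of the hypothesis in [6]. This covers [20, Theorem 3.2] once the assumption $t_k/c_k\to0$ is added there. That theorem does need an additional assumption: its printed hypotheses allow $c_k=t_k$, and then $x^k\equiv u/2$ solves (1.1) with $T=\mathrm{Id}$ and $e^k=0$, although $S=\{0\}$.

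Case (b) does not follow by treating the sampling as an error of the admissible size. Already in (3.7) that error is $c_k\xi_k$, whose order $c_k$ is larger than $t_k$ and is not summable.

## References

1. Bennett, G. (1962), Probability inequalities for the sum of independent random variables, *Journal of the American Statistical Association* 57, 33–45.
2. Bianchi, P. (2016), Ergodic convergence of a stochastic proximal point algorithm, *SIAM Journal on Optimization* 26, 2235–2260.
3. Boikanyo, O.A. and Moroşanu, G. (2010), A proximal point algorithm converging strongly for general errors, *Optimization Letters* 4, 635–641.
4. Bruck, R.E. (1974), A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space, *Journal of Mathematical Analysis and Applications* 48, 114–126.
5. Colao, V. and Foglia, K.R. (2026), On the convergence of HalpernSGD, arXiv:2601.18906.
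6. Cominetti, R., Peypouquet, J. and Sorin, S. (2008), Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization, *Journal of Differential Equations* 245, 3753–3763.
7. Freedman, D.A. (1975), On tail probabilities for martingales, *Annals of Probability* 3, 100–118.
8. Güler, O. (1991), On the convergence of the proximal point algorithm for convex minimization, *SIAM Journal on Control and Optimization* 29, 403–419.
9. Iiduka, H. (2026), Mini-batch stochastic Halpern algorithm for nonexpansive fixed point problems, arXiv:2604.21443.
10. Iusem, A.N., Jofré, A. and Thompson, P. (2019), Incremental constraint projection methods for monotone stochastic variational inequalities, *Mathematics of Operations Research* 44, 236–263.
11. Kassing, S., Weissmann, S. and Döring, L. (2025), Controlling the flow: stability and convergence for stochastic gradient descent with decaying regularization, arXiv:2505.11434.
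12. Koshal, J., Nedić, A. and Shanbhag, U.V. (2013), Regularized iterative stochastic approximation methods for stochastic variational inequality problems, *IEEE Transactions on Automatic Control* 58, 594–609.
13. Lehdili, N. and Moudafi, A. (1996), Combining the proximal algorithm and Tikhonov regularization, *Optimization* 37, 239–252.
14. Nguyen, H.H., Nguyen, Q.D.T., Nguyen, D.A. and Maguluri, S.T. (2026), Almost sure convergence of stochastic approximation: an interplay of noise and step size, arXiv:2602.10580.
15. Passty, G.B. (1979), Ergodic convergence to a zero of the sum of monotone operators in Hilbert space, *Journal of Mathematical Analysis and Applications* 72, 383–390.
16. Rockafellar, R.T. (1976), Monotone operators and the proximal point algorithm, *SIAM Journal on Control and Optimization* 14, 877–898.
17. Stout, W.F. (1974), *Almost Sure Convergence*, Academic Press, New York.
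18. Wang, F. (2011), A note on the regularized proximal point algorithm, *Journal of Global Optimization* 50, 531–535.
19. Wang, F. and Cui, H. (2012), On the contraction-proximal point algorithms with multi-parameters, *Journal of Global Optimization* 54, 485–491.
20. Xu, H.K. (2006), A regularization method for the proximal point algorithm, *Journal of Global Optimization* 36, 115–125.
21. Yousefian, F., Nedić, A. and Shanbhag, U.V. (2017), On smoothing, regularization, and averaging in stochastic approximation methods for stochastic variational inequality problems, *Mathematical Programming* 165, 391–431.
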